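# Optimal switching times for vaccination in SIR models: at most two for constant rates, and any compact set up to scale for state-dependent rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the susceptible, infected, and recovered (SIR) model, time-optimal vaccination switches at most once, from zero to maximal effort. We ask how many different switching times can be optimal from one initial state. For all constant rates, thresholds and initial states, we prove that the eradication time has at most two critical points as a function of the switching time. Hence at most one positive switching time is optimal, and it can tie only with immediate vaccination. Such ties occur when recovery is faster than vaccination, transmission is large and the threshold is small. We then determine how this count responds to state dependence. At a fixed threshold it persists for rates sufficiently close to constants in $C^3$. It fails in $C^2$. For suitable constants and thresholds, a scaled copy of any nonempty compact subset of $[0,1]$ is the set of optimal switching times for smooth rates that are arbitrarily close to those constants in $C^2$ and satisfy the single switch criterion of Park, Jang and Kim.

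**Keywords:** time-optimal vaccination, state-dependent SIR model, switching time, uniqueness of optimal controls, time map

**Mathematics Subject Classification (2020):** 49K15, 49K40, 92D30

## 1 Introduction

The minimum eradication time problem asks for a vaccination policy that brings prevalence down to a given threshold as early as possible. For the SIR model with constant rates, Bolzoni et al. (2017) prove that an optimal policy waits until a time $\tau\ge0$ and then vaccinates at the maximal rate. They show that a positive switching time precedes the epidemic peak, and that $\tau=0$ if vaccination is faster than recovery. In their computations the optimal $\tau$ jumps as the vaccination rate varies. Hynd et al. (2021) write the value function as the minimum of a scalar objective $\phi(\tau)$ and characterize the earliest minimizer by value matching.

Park et al. (2026) extend the single switch theorem and the scalar reduction to rates $\beta(S,I)$ and $\gamma(S,I)$ with $\beta+I\partial_I\beta>0$ and $\partial_S(\beta S-\gamma)>0$. They note that their theorem does not determine the shape of $\phi$. Their characterization allows an interval of minimizers, and their error estimate assumes a nondegenerate minimum. Their computations, on the other hand, always find the minimum at zero or at a single interior point.

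These results count the switches of one optimal control. We count the optimal controls: *which sets can be the set of optimal switching times?* We know of no earlier bound on its cardinality, even for constant rates.

**Contributions.**

- For constant rates, $\phi'$ has at most two zeros, counted with multiplicity. At most one positive switching time is optimal, and it is a nondegenerate minimum (Theorem 1).
- The bound of two optimal controls is attained when recovery is faster than vaccination, transmission is large and the threshold is small (Theorem 2). The optimal delay then jumps, and the value function is not differentiable.
- At a fixed threshold, the bound holds at every initial state for rates in a $C^3$ neighbourhood of any positive constants (Theorem 3).
- Every $C^2$ neighbourhood of the constants in Theorem 2 contains smooth rates whose optimal switching times form a scaled copy of any prescribed nonempty compact subset of $[0,1]$ (Theorem 4).

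The proof of Theorem 1 uses the known first integral for constant vaccination (Ballesteros et al., 2020; Nobe, 2023). It also borrows two ideas from the study of period functions. The Laplace transform in the energy variable was used for the Lotka–Volterra system by Rothe (1985). Second order inequalities were used to count critical points of time maps by Smoller and Wasserman (1981). Here the time map is an incomplete integral with two moving endpoints. We split its derivative into endpoint terms and a complete integral, and show that the two parts satisfy opposite nonlinear differential inequalities. No step relies on numerical computation.

**Organization.** Section 2 states the problem. Section 3 gives the decomposition and treats the endpoint terms. Section 4 treats the complete integral. Section 5 proves the results for constant rates, and Section 6 those for state-dependent rates.

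## 2 Problem formulation

### 2.1 Controlled SIR dynamics

On $\Omega=\{(S,I):S,I>0,\ S+I\le1\}$ consider
$$\dot S=-\beta(S,I)SI-uS,\qquad \dot I=\rho(S,I)I,\qquad \rho:=\beta S-\gamma,$$
with measurable $u(t)\in[0,1]$. The maximal vaccination rate is thus normalized to one. Fix $\varepsilon\in(0,1)$. The eradication time is the first time at which $I\le\varepsilon$.

**Assumption 1.** The rates are $C^3$ on a neighbourhood of $\overline\Omega$ and positive on $\overline\Omega$. On $\Omega$ they satisfy $\beta+I\partial_I\beta>0$ and $G:=\partial_S\rho>0$.

Let $\Phi^0$ and $\Phi^1$ be the flows for $u\equiv0$ and $u\equiv1$, with eradication times $T^0$ and $W$. These times are finite because $\frac{d}{dt}(S+I)\le-\varepsilon\min\gamma$ while $I>\varepsilon$. Let $V$ be the minimum eradication time. For $z\in\Omega$ with $I>\varepsilon$, define
$$\phi(\tau):=\tau+W(\Phi^0_\tau(z)),\qquad \mathcal T(z):=\operatorname*{arg\,min}_{0\le\tau\le T^0(z)}\phi(\tau).$$

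We use the following results of Park et al. (2026), which hold under Assumption 1. An optimal control exists, and up to null sets the optimal controls are exactly $\mathbf 1_{\{t\ge\tau\}}$ with $\tau\in\mathcal T(z)$. Every trajectory from $\{I>\varepsilon\}$ reaches the threshold with $\rho<0$. Moreover,
$$1-S(1+\beta I)\,\partial_SW+\rho I\,\partial_IW=0,\qquad \phi'(\tau)=(S\,\partial_SW)(\Phi^0_\tau(z)).\tag{2.1}$$

By the implicit function theorem, $W$ is as smooth as the rates on $\{I>\varepsilon\}$ and extends with the same smoothness across exit points. If $(\xi_S,\xi_I)(t):=\partial_S\Phi^1_t(z)$, then
$$\partial_SW(z)=-\xi_I(T)/\dot I(T),\qquad T=W(z).\tag{2.2}$$

Along either flow, $\dot\rho=G\dot S<0$ whenever $\rho=0$. A trajectory therefore has at most one peak and crosses $\{I=\varepsilon\}$ downward at most once. One limiting argument will involve states with $I=\varepsilon$ and $\rho>0$. At such states $W$ and $T^0$ denote the times of this downward crossing, and (2.1) and (2.2) remain valid.

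### 2.2 Critical points of the objective

**Lemma 1.** *Under Assumption 1, $\partial_SW>0$ at every state with $I>\varepsilon$ and $\rho\le0$.*

*Proof.* Follow $u\equiv1$ on $[0,T]$, where $T=W(z)$. Then $\rho\le0$ throughout. At a zero of $\partial_SW$, the first equation in (2.1) gives $\rho I\,\partial_IW=-1$, so $\rho<0$. Differentiating that equation in $S$ gives, at such a zero,
$$\tfrac{d}{dt}\partial_SW=-GI\,\partial_IW=G/\rho<0 .$$
Hence there is at most one zero in $[0,T]$, and $\partial_SW$ is positive before it. Since $W$ vanishes along the threshold near the exit point, $t=T$ is a zero. ∎

We say that $z$ has the *two zero property* if $\phi'$ has at most two zeros in $[0,T^0(z))$, counted with multiplicity.

**Lemma 2.** *Under Assumption 1, let $z$ have the two zero property. Then one of the following holds.*

1. *The function $\phi$ is strictly increasing, and $\mathcal T(z)=\{0\}$.*
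2. *The set $\{\phi'<0\}$ is a nonempty interval with right endpoint $\tau^+>0$. In this case $\phi''(\tau^+)>0$, $\phi'>0$ on $(\tau^+,T^0)$, and $\mathcal T(z)\subset\{0,\tau^+\}$.*

*Proof.* By Lemma 1, $\phi'>0$ just before $T^0$. If $\phi'\ge0$ everywhere, the first case holds. Otherwise $\phi'$ changes sign at $\tau^+=\sup\{\phi'<0\}$, so this zero is simple. There is at most one other zero. It is also simple, so it lies to the left of $\tau^+$. ∎

## 3 Decomposition of the derivative for constant rates

In Sections 3–5 the rates are constant.

### 3.1 First integrals

Set $\alpha=1/\gamma$, $r=\beta S/\gamma$ and $y=\beta I$, so that $\dot r=-(y+u)r$ and $\dot y=\gamma(r-1)y$. Let
$$K(r)=r-1-\log r,\qquad P(y)=\alpha(y+\log y).$$
Then $H_0=K(r)+\alpha y$ is conserved by $\Phi^0$, and $H_1=K(r)+P(y)$ is conserved by $\Phi^1$.

Consider the ascending part $\{r>1\}$ of an uncontrolled orbit $\{H_0=c\}$. We parametrize it by
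$$h:=H_1=c+\alpha\log y,\qquad \dot h=r-1>0,\qquad h<h_c:=c+\alpha\log(\gamma c).$$
For $s>0$, let $r_-(s)<1<r_+(s)$ be the roots of $K(r)=s$, and put
$$\sigma_\pm=\frac1{|r_\pm-1|},\qquad \sigma=\sigma_++\sigma_- .$$
Then $(\log r_\pm)'=\pm\sigma_\pm$ and
$$\sigma_+'=-\sigma_+^2(\sigma_++1),\qquad \sigma_-'=-\sigma_-^2(\sigma_--1).\tag{3.1}$$
Both functions are decreasing and convex, and so is $|\sigma_+'|$. As $s\to\infty$, we have $\sigma_+\sim1/s$ and $\sigma_-\downarrow1$. Inverting the Taylor series of $K$ at $1$ gives a convergent expansion in $\sqrt s$,
$$\sigma_\pm(s)=\frac1{\sqrt{2s}}\mp\frac13+\frac{\sqrt{2s}}{12}\mp\frac{4s}{135}+O(s^{3/2}).\tag{3.2}$$

Define a distribution function on $\mathbb R$ by $\Psi(P(y))=y/(1+y)$, and let $p_\varepsilon=P(\beta\varepsilon)$.

**Lemma 3.** *On the part of $\{H_0=c\}$ where $r>1$ and $I\ge\varepsilon$,*
$$\frac{d\phi}{dh}=F-J,\qquad F:=A+B>1,\tag{3.3}$$
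*where, with $y=e^{\gamma(h-c)}$,*
$$A=\int_{\mathbb R}\sigma_+\bigl(h-\min\{p,P(y)\}\bigr)\,d\Psi(p),\qquad B=\int_{\mathbb R}\sigma_-\bigl(h-\min\{p,p_\varepsilon\}\bigr)\,d\Psi(p),$$
$$J(h)=\int_0^\infty\sigma(s)\Psi'(h-s)\,ds .$$

*Proof.* Under full vaccination $dt=-d\log r/(1+y)$, and $P=h-K$ along the trajectory. Therefore
$$W=\int_{r_-(h-p_\varepsilon)}^{r_+(h-P(y))}\bigl[1-\Psi(h-K(r))\bigr]\frac{dr}{r}.$$
At fixed $y$ we have $S\partial_S=(r-1)\partial_h$. By (2.1), $d\phi/dh$ is the derivative of this integral in $h$ at fixed $y$, namely
$$\begin{aligned}&[1-\Psi(P(y))]\,\sigma_+(h-P(y))+[1-\Psi(p_\varepsilon)]\,\sigma_-(h-p_\varepsilon)\\&\qquad-\int_{P(y)}^h\sigma_+(h-p)\,d\Psi(p)-\int_{p_\varepsilon}^h\sigma_-(h-p)\,d\Psi(p).\end{aligned}$$
Adding and subtracting the integrals over $(-\infty,P(y))$ and $(-\infty,p_\varepsilon)$ gives (3.3). Finally, $B>1$ because $\sigma_->1$. ∎

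The complete integral $J$ does not depend on $c$ or $\varepsilon$.

### 3.2 Estimates for the kernel

**Lemma 4.** *For $s>0$ and $\theta=1-e^{-2s/3}$,*
$$\sigma_-''\ge|\sigma_-'|+\frac{4(\sigma_-')^2}{\sigma},\tag{3.4}$$
$$\frac{\sigma''}{|\sigma'|}\le\frac1\theta-\frac13,\qquad \frac{|\sigma'|}{\sigma}\ge\frac13\Bigl(\frac1\theta-1\Bigr).\tag{3.5}$$

*Proof.* Since $K(1/r)>K(r)$ for $r<1$, we have $r_+r_-<1$. Equivalently, $\sigma_--\sigma_+<1$, so $\sigma>2\sigma_--1$. By (3.1), inequality (3.4) reduces to $(3\sigma_-+1)\sigma\ge4\sigma_-^2$. This follows from
$$(3\sigma_-+1)(2\sigma_--1)-4\sigma_-^2=(2\sigma_-+1)(\sigma_--1)>0.$$

Put $\delta=\sigma_--\sigma_+-\frac23<\frac13$ and $\upsilon=|\sigma'|/\sigma$. Equations (3.1) become
$$\upsilon=\tfrac14\sigma^2+\tfrac34\delta^2-\tfrac13,\qquad \delta'=\tfrac4{27}+\tfrac13\delta-\tfrac14\delta^3-\tfrac34\delta\sigma^2 .$$
We claim that
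$$D:=2\delta'-\delta\upsilon=\tfrac8{27}+\delta-\tfrac54\delta^3-\tfrac74\delta\sigma^2$$
is positive. By (3.2), $\delta\sim8s/135$ and $D(0+)=4/45$. As long as $D>0$, the function $\delta$ is positive and increasing. At a first zero of $D$ we would have $\delta\upsilon=2\delta'>0$, and hence
$$D'=\delta'\bigl(1-\tfrac{15}4\delta^2+\tfrac{21}4\sigma^2\bigr)>0 .$$
This is impossible, which proves the claim. Consequently
$$\frac{\sigma''}{|\sigma'|}=\upsilon-\frac{\upsilon'}{\upsilon}=\frac34\sigma^2-\frac13-\frac{3\delta D}{4\upsilon}\le\frac34\sigma^2-\frac13 .$$

The function $Y=\sigma^{-2}$ satisfies $Y(0+)=0$ and $Y'+\frac23Y=m$, where $m=\frac12+\frac32\delta^2Y$ is increasing. Thus $\frac34\theta\le Y\le\frac32m\theta$. The lower bound gives the first inequality in (3.5). The upper bound gives the second, since $2\upsilon=m/Y-\frac23$. ∎

### 3.3 The endpoint terms

Define
$$\Lambda(t):=\begin{cases}\gamma t,&t\ge0,\\ |t|+4t^2,&t\le0.\end{cases}$$

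**Lemma 5.** *For fixed $c$, on the range of $h$ in Lemma 3, $F''/F\ge\Lambda(F'/F)$.*

*Proof.* Integration by parts and the substitution $p=P(ye^{-\gamma\ell})$ give
$$A=\int_{-\infty}^{P(y)}|\sigma_+'(h-p)|\,(1-\Psi(p))\,dp=\int_0^\infty\bigl|\sigma_+'(c+\ell-\alpha ye^{-\gamma\ell})\bigr|\,d\ell .$$
This is increasing and convex in $y=e^{\gamma(h-c)}$. In the variable $h$, therefore, $A''\ge\gamma A'\ge0$.

Since $p_\varepsilon\le P(y)$, we have $\int\sigma(h-\min\{p,p_\varepsilon\})\,d\Psi\le F$. Inequality (3.4) and the Cauchy–Schwarz inequality then yield
$$B'<0,\qquad B''\ge|B'|+4(B')^2/F .$$
If $F'\ge0$, then $F''\ge\gamma A'\ge\gamma F'$. If $F'<0$, then $|F'|\le|B'|$, so $F''\ge B''\ge|F'|+4(F')^2/F$. ∎

## 4 The opposite inequality for the complete integral

Assume $\gamma>1$, and set $b=1-\alpha$ and $n=\gamma-1$. This section proves that
$$J''/J<\Lambda(J'/J)\qquad\text{on }\mathbb R.\tag{4.1}$$

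### 4.1 A convolution identity

**Lemma 6.** *Let $\omega(s)=\sigma(s/b)$. There is a solution $\Theta:\mathbb R\to(0,1)$ of $\Theta'=\gamma\Theta(1-\Theta)(1-b\Theta)$ such that*
$$J(h)=\int_0^\infty\omega(s)\Theta'(h-s)\,ds .\tag{4.2}$$

*Proof.* For a constant $p_0$, define $\Theta(p)$ parametrically by
$$p=p_0-\log t+\alpha\log(1-t),\qquad \Theta=\frac{1-t}{1-bt},\qquad 0<t<1 .$$
Differentiation verifies the differential equation and gives $\Theta\,dp=-dt/t$.

For $0<\lambda<\gamma$, the two sided Laplace transforms are
$$\int_0^\infty e^{-\lambda s}\sigma\,ds=\int_0^\infty e^{-\lambda K(r)}\frac{dr}r=e^\lambda\lambda^{-\lambda}\Gamma(\lambda),$$
$$\int e^{-\lambda p}\,d\Psi=\alpha\lambda\int_0^\infty y^{-\alpha\lambda}e^{-\alpha\lambda y}\,dy=(\alpha\lambda)^{\alpha\lambda}\,\Gamma(1-\alpha\lambda),$$
$$\int e^{-\lambda p}\,d\Theta=\lambda e^{-\lambda p_0}\int_0^1t^{\lambda-1}(1-t)^{-\alpha\lambda}\,dt=\lambda e^{-\lambda p_0}\frac{\Gamma(\lambda)\Gamma(1-\alpha\lambda)}{\Gamma(1+b\lambda)} .$$
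The transform of $\omega$ is $e^{b\lambda}(b\lambda)^{-b\lambda}\Gamma(1+b\lambda)/\lambda$. Choose $p_0=-\alpha-b\log b-\alpha\log\alpha$. Both sides of (4.2) then have the transform $e^\lambda\alpha^{\alpha\lambda}\lambda^{-b\lambda}\Gamma(\lambda)\Gamma(1-\alpha\lambda)$. They are continuous, so they coincide. ∎

Fix $h$, and write
$$x=1-\Theta(h-s),\qquad x_0=1-\Theta(h),\qquad x_*=\frac{2(n-1)}{3n}.$$
As $s$ runs over $(0,\infty)$, $x$ increases from $x_0$ to $1$, and
$$\partial_sx=x(1-x)(1+nx),\qquad \frac{\Theta''}{\Theta'}(h-s)=-1+3nx(x-x_*).\tag{4.3}$$
For a constant $\mu$, put $g(s)=(\Theta''+\mu\Theta')(h-s)$. Since $\omega(\infty)=1$ and $g(\infty)=0$, integration by parts in (4.2) gives
$$J''+\mu J'=g(0)-\int_0^\infty\bigl(g(s)-g(0)\bigr)|\omega'(s)|\,ds .\tag{4.4}$$

### 4.2 Two cases with a linear inequality

**Lemma 7.** *Inequality (4.1) holds at $h$ if $x_0\ge x_*$.*

*Proof.* Take $\mu=1-3nx_0(x_0-x_*)$. The function $x(x-x_*)$ is nonnegative and strictly increasing on $[x_0,1]$. Hence $\mu\in[-\gamma,1]$, and (4.3) gives $g(s)>0=g(0)$ for $s>0$. By (4.4), $J''<-\mu J'\le J\Lambda(J'/J)$. ∎

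**Lemma 8.** *Inequality (4.1) holds at $h$ if $x_0<x_*$ and $n\le2$.*

*Proof.* Take $\mu=1$. It suffices to show that $J''+J'<0$. By (4.3), $g=-\kappa k$, where
$$k=\gamma x^2(1-x)\frac{2+nx}{1+nx},\qquad \kappa=\frac{(2n-2-3nx)(1+nx)^2}{\gamma(2+nx)} .$$
With primes denoting derivatives in $s$,
$$\frac{k'}k=(2-3x)(1+nx)-\frac{nx(1-x)}{2+nx}=\frac{1+\kappa}{b}.$$
Where $\kappa>0$, its logarithmic derivative in $w=nx$ is
$$-\frac3{2n-2-3w}+\frac{3+w}{(1+w)(2+w)}\le-\frac32+\frac32=0 .$$
If $\kappa_0$ denotes the value at $s=0$, it follows that $\kappa\le\kappa_0$ and $0<\kappa_0\le\frac{n-1}{n+1}\le\frac13$.

Let $\theta=1-e^{-2s/(3b)}$. Since $k'/k\le4/(3b)$, we have $k(0)\ge(1-\theta)^2k(s)$. Therefore
$$g(s)-g(0)\ge k\,[\kappa_0(1-\theta)^2-\kappa].\tag{4.5}$$
Put $\psi=\theta^2(2-\theta)\in[0,1]$ and $R=b\psi k|\omega'|$. This function vanishes at $0$ and at $\infty$. From $b\theta'=\frac23(1-\theta)$ and (3.5),
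$$\frac{R'}{k|\omega'|}\ge b\psi'+\psi\Bigl(\frac43+\kappa-\frac1\theta\Bigr)=\frac23\theta-\theta^2+\frac23\theta^3+\kappa\psi .$$
Combine this with (4.5), using $\kappa\le\kappa_0\le\frac13$ and $1-\psi-(1-\theta)^2=\theta(1-\theta)(2-\theta)$. We obtain
$$\frac{(g-g(0))|\omega'|+R'}{k|\omega'|}\ge\frac23\theta-\theta^2+\frac23\theta^3-\frac13\theta(1-\theta)(2-\theta)=\frac{\theta^3}3 .$$
The integral in (4.4) is thus positive. Since $g(0)<0$, we conclude that $J''+J'<0$. ∎

### 4.3 The remaining case

**Lemma 9.** *Inequality (4.1) holds at $h$ if $x_0<x_*$ and $n>2$.*

*Proof.* *Kernel bounds.* Here $d:=2/(3b)<1$. The derivative of $d/(e^{ds}-1)$ with respect to $d$ lies in $(-\frac12,0)$. Hence (3.5) gives
$$\frac{|\omega'|}{\omega}\ge\frac{d}{2(e^{ds}-1)}\ge\frac1{2(e^s-1)},\qquad \frac{\omega''}{|\omega'|}\le d+\frac{3d}{2(e^{ds}-1)}\le1+\frac3{2(e^s-1)}.\tag{4.6}$$

*Change of variables.* Define $s=s(h,v)$ by $\Theta(h-s)=v\,\Theta(h)$ for $0<v<1$. Then $x=1-v(1-x_0)$ and
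$$J(h)=\Theta(h)\int_0^1\omega(s(h,v))\,dv .\tag{4.7}$$
Set
$$a=nx_0,\qquad \chi=\frac{\Theta'(h)}{\Theta(h)}=x_0(1+a),\qquad Z=a+\frac\chi x=\frac{x_0(1+a+nx)}x .$$
At fixed $v$ we have $\partial_hx=-(1-x)\chi$. Therefore
$$s_h=1-\frac{\chi}{x(1+nx)}=\frac{(x-x_0)Z}{x_0(1+nx)},\qquad \frac{s_{hh}}{s_h}=\frac{\chi}{x(1+nx)}\Bigl(1+\frac{(2n+1)ax}{1+a+nx}\Bigr).$$
Replacing $2n+1$ by $2n$ yields
$$1-s_h+\frac{s_{hh}}{s_h}\ge\frac{2\chi(1+a)}{x(1+a+nx)}=\frac{2(Z-a)^2}{Z}.\tag{4.8}$$
Both $s_h$ and $s_{hh}$ are bounded, and they are $O(s)$ as $s\to0$, locally uniformly in $h$. By (3.2), we may differentiate (4.7) twice under the integral.

*A pointwise bound.* Let $\zeta=s_h/(e^s-1)$. Integration of (4.3) and the weighted arithmetic–geometric mean inequality give
$$e^{-s}=\frac{x_0}x\Bigl(\frac{1-x}{1-x_0}\Bigr)^\alpha\Bigl(\frac{1+nx}{1+a}\Bigr)^b\le\frac{x_0E}{x(1-x_0)(1+a)},\tag{4.9}$$
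where $E=1+nx-(1+a)x$. Thus $e^s-1\ge(x-x_0)/(x_0E)$, and
$$\zeta\le\frac{ZE}{1+nx}=Z-\chi\,\frac{1+a+nx}{1+nx}\le Z-\chi .$$
Define
$$\eta=s_h\frac{|\omega'|}\omega,\qquad q=s_h\frac{\omega''}{|\omega'|}-\frac{s_{hh}}{s_h}-1,\qquad \zeta_1=\frac43a-\chi .$$
By (4.6) and (4.8), $q\le\frac32\zeta-2(Z-a)^2/Z$. We also have the identity
$$\frac32Z-\frac{2(Z-a)^2}Z=2a-\frac{(Z-2a)^2}{2Z}.$$
Together with (4.6) and $\zeta\le Z-\chi$, these give
$$\eta\ge\tfrac12\zeta,\qquad q\le\tfrac32\min\{\zeta,\zeta_1\}.\tag{4.10}$$

*Averaging.* Let $\langle\cdot\rangle$ be the average for the probability measure proportional to $\omega\,dv$. By (4.7), $\nu:=-J'/J=\langle\eta\rangle-\chi$. By (4.3), $\Theta''(h)/\Theta(h)=-\chi(1+2a-ax_0-2\chi)$. Differentiating (4.7) twice and using $ax_0<\chi$, we find
$$\begin{aligned}\frac{J''}J&=\langle\eta q\rangle+(1-2\chi)\nu-\chi(2a-ax_0)\\&<\langle\eta q\rangle+(1-2\chi)\nu-\chi(2a-\chi).\end{aligned}\tag{4.11}$$
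The bound $q\le\frac32\zeta_1$ then gives
$$J''/J<\bigl(1+2a-\tfrac72\chi\bigr)\nu-\tfrac12\chi^2 .\tag{4.12}$$

If $\nu\le0$, then $|\nu|\le\chi$, so the right side of (4.12) is at most $(3\chi-1-2a)|\nu|$. Since $x_0<\frac23$, this coefficient equals $3x_0-1+a(3x_0-2)<1<\gamma$, and (4.1) follows.

If $\nu>0$ and $\chi\ge a/3$, the right side of (4.12) is at most $\nu+\frac52\chi\nu-\frac12\chi^2\le\nu+4\nu^2$. Again (4.1) follows.

*The case $\nu>0$ and $\chi<a/3$.* The functions $s_h$ and $e^s-1$ vanish at $x=x_0$. The ratio of their derivatives in $x$ is
$$\chi(1-x)\Bigl(\frac1x+\frac n{1+nx}\Bigr)e^{-s},$$
which is decreasing. Hence $\zeta$ is decreasing in $x$. So is $\omega/s_h$. Chebyshev's integral inequality, applied to $1/\zeta$ and $\omega/s_h$ with the measure $s_h\,dv$, gives
$$\langle1/\zeta\rangle\le\int_0^1(e^s-1)\,dv\Big/\int_0^1s_h\,dv .$$
The numerator equals $1/a$. This follows from the equality in (4.9) and
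$$\tfrac d{dx}\bigl[(1-x)^b(1+nx)^\alpha\bigr]=-nx(1-x)^{-\alpha}(1+nx)^{-b}.$$
The denominator is at least $1-\chi/a$, because $s_h\ge1-\chi/(nx^2)$. Consequently
$$\langle\zeta_1/\zeta\rangle\le\frac{4a/3-\chi}{a-\chi}\le\frac32 .\tag{4.13}$$

For $t>0$ we have $8t(3-2\min\{t,1\})\ge9-1/t$. Indeed, the difference is $(1-t)(4t-1)^2/t$ for $t\le1$, and $(t-1)(8t-1)/t$ for $t\ge1$. Taking $t=\zeta/\zeta_1$ and using (4.10), we get
$$\eta\bigl(\tfrac94\zeta_1-q\bigr)\ge\tfrac3{64}\zeta_1^2\,(9-\zeta_1/\zeta).$$
By (4.13), $\langle\eta q\rangle\le\frac94\zeta_1(\nu+\chi)-\frac{45}{128}\zeta_1^2$. Insert this in (4.11), substitute $2a=\frac32(\zeta_1+\chi)$, and maximize over $\nu$:
$$\begin{aligned}\frac{J''}J-\nu-4\nu^2&<\frac1{16}\Bigl(\frac94\zeta_1-2\chi\Bigr)^2+\chi\Bigl(\frac34\zeta_1-\frac\chi2\Bigr)-\frac{45}{128}\zeta_1^2\\&=-\Bigl(\frac3{16}\zeta_1-\frac\chi2\Bigr)^2\le0 .\end{aligned}$$
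This proves (4.1). ∎

## 5 Optimal switching times for constant rates

### 5.1 The upper bound

**Theorem 1.** *Let $\beta,\gamma>0$ be constant and let $\varepsilon\in(0,1)$. Every $z\in\Omega$ with $I>\varepsilon$ has the two zero property. In particular, $\mathcal T(z)$ has at most one positive element, and $\phi''>0$ at that element. The two zero property also holds when $I=\varepsilon$ and $\rho>0$.*

*Proof.* Suppose first that $\gamma\le1$. The variations $\xi_N=\xi_S+\xi_I$ and $\xi_I$ start at $(1,0)$ and solve
$$\dot\xi_N=-\xi_N+(1-\gamma)\xi_I,\qquad \dot\xi_I=\beta I\,\xi_N+(\rho-\beta I)\xi_I .$$
This system is cooperative, so $\xi_I>0$ for $t>0$. By (2.2), $\phi'$ has no zeros.

Let $\gamma>1$. By Lemma 1, all zeros of $\phi'$ lie on the ascending part of the orbit. By Lemma 3, they are the zeros of $L=\log(J/F)$, with the same multiplicities. At a critical point of $L$ we have $J'/J=F'/F$. Lemmas 5 and 7–9 then give
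$$L''=\frac{J''}J-\frac{F''}F<\Lambda(J'/J)-\Lambda(F'/F)=0 .$$
Thus $L'$ has at most one zero, and that zero is simple. By Rolle's theorem, $L$ has at most two zeros counted with multiplicity. Lemma 2 gives the remaining assertions. ∎

*Remark 1.* By Lemma 2, the waiting region $\{V<W\}$ meets each uncontrolled trajectory in at most one arc. For constant rates, this also settles two points left open by Park et al. (2026). An interior optimum is always nondegenerate, as their error estimate assumes. Their value matching residual vanishes identically after such an optimum, because $\phi$ increases there.

### 5.2 Ties and degenerate states

**Theorem 2.** *For every $\gamma>1$ there are $\beta_0,y_0>0$ with the following property. If $\beta\ge\beta_0$ and $\beta\varepsilon\le y_0$, then the interior of $\Omega\cap\{I>\varepsilon,\ r>1\}$ contains*

1. *a state $z^\circ$ with $\partial_SW(z^\circ)>0$ and $\mathcal T(z^\circ)=\{0,\tau^+\}$, where $\tau^+>0$;*
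2. *a state $z^*$ at which $\phi'(0)=\phi''(0)=0$.*

*Proof.* *Choice of parameters.* Since $\Psi'(p)\le\gamma e^{\gamma p}$, we have $J(h)\to0$ as $h\to-\infty$. For $h>0$, Lemma 6 gives
$$J(h)-1\ge(\omega(h)-1)(\Theta(h)-\Theta(0))-(1-\Theta(h)).$$
Here $1-\Theta(h)=O(e^{-h})$, whereas $\omega(h)-1>\sigma_+(h/b)\sim b/h$. Hence $J(h_1)>1$ for some $h_1$.

At $h=h_1$ we have $A\le\sigma_+(c-\alpha e^{\gamma(h_1-c)})$, which tends to zero as $c\to\infty$. Fix $c_1$ with $h_1<h_{c_1}$ and $A<J(h_1)-1$ at $(h_1,c_1)$. Choose $h_0<h_1$ so negative that $J(h_0)<1$ and
$$\int_{h_0}^h(1-J)>0\qquad\text{for }h_0<h\le h_{c_1}.\tag{5.1}$$
As $\beta\varepsilon\to0$, we have $B(h_1)\le\sigma_-(h_1-p_\varepsilon)\to1$. Choose $y_0<e^{\gamma(h_0-c_1)}$ so that $F<J$ at $(h_1,c_1)$ whenever $\beta\varepsilon\le y_0$.

The set $\mathcal K=\{r\ge1,\ H_0\le c_1,\ H_1\ge h_0\}$ is compact in the coordinates $(r,y)$, and $y>y_0$ on it. Since $S+I=(\gamma r+y)/\beta$, it lies in the interior of $\Omega$ for all large $\beta$.

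*A tie.* Start on $\{H_0=c_1\}$ at $h_0$. Then $\phi'$ is positive at $h_0$ and negative at $h_1$. By Theorem 1, $\phi$ increases, decreases and increases again. By (5.1) and $F>1$, its interior local minimum exceeds its initial value. Let $z^\circ$ be the point of the first increasing arc at which $\phi$ equals this local minimum. It has the required properties.

*A degenerate state.* Let $z^*$ minimize $H_0$ on the nonempty compact set $\mathcal K\cap\{\partial_SW\le0\}$. Lemma 1 gives $r>1$ at $z^*$, and $J(h_0)<1<F$ gives $H_1(z^*)>h_0$. Suppose that $\partial_SW<0$ at $z^*$ or at a nearby point of its uncontrolled orbit. A small decrease of $S$ would then lower $H_0$ within the same compact set, a contradiction. Hence $\partial_SW$ vanishes at $z^*$ and has a local minimum there along the orbit. By (2.1), $\phi'(0)=\phi''(0)=0$. ∎

*Remark 2.* Along the orbit through $z^\circ$, the function $\tau+V(\Phi^0_\tau(z^\circ))=\min_{t\ge\tau}\phi(t)$ has positive left derivative and zero right derivative at $\tau=0$. Thus $V$ is not differentiable at $z^\circ$, and the optimal delay jumps there from $0$ to $\tau^+$. Just beyond $z^\circ$ we have $V<W$ although $\partial_SW>0$. The local switching indicator $\partial_SW$ therefore does not determine the waiting region, even for constant rates. The condition $\gamma>1$ is necessary for a tie, by the first part of the proof of Theorem 1.

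## 6 Optimal switching times for state-dependent rates

Fix a bounded open neighbourhood of $\overline\Omega$, and take all $C^k$ norms on it. Rates of class $C^3$ that are sufficiently close to positive constants in $C^1$ satisfy Assumption 1.

### 6.1 Persistence in $C^3$

**Theorem 3.** *Fix constants $\bar\beta,\bar\gamma>0$ and $\varepsilon\in(0,1)$. If $\|\beta-\bar\beta\|_{C^3}+\|\gamma-\bar\gamma\|_{C^3}$ is sufficiently small, then every $z\in\Omega$ with $I>\varepsilon$ has the two zero property. In particular, $\mathcal T(z)$ has at most one positive element.*

*Proof.* Otherwise there are rates $(\beta_j,\gamma_j)\to(\bar\beta,\bar\gamma)$ in $C^3$ and states $z_j$ such that $\phi_j'$ has at least three zeros, counted with multiplicity. Choose three of them, and let $\tau_j$ be the largest. The times $\tau_j$ are bounded. Pass to a subsequence with $z_j\to z$ and $\tau_j\to\bar\tau$.

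Let $w_j$ be the state at time $\tau_j$, and let $w$ be its limit. Then $\partial_SW_j(w_j)=0$. By Lemma 1, $w$ satisfies $I\ge\varepsilon$ and $\rho\ge0$ for the constant rates.

We exclude $\rho(w)=0$. If $I>\varepsilon$ at $w$, transversality gives $W_j\to W$ in $C^1$ near $w$. Then $\partial_SW(w)=0$, contrary to Lemma 1. If $I=\varepsilon$ at $w$, the limiting vaccinated trajectory enters $\{I<\varepsilon\}$ at once, so $W_j(w_j)\to0$. The variations at $w_j$ satisfy $\xi_I(0)=0$ and $\dot\xi_I(0)=G_jI\ge\bar\beta\varepsilon/2$ for large $j$, and $\ddot\xi_I$ is uniformly bounded for $t\le1$. By (2.2), $\partial_SW_j(w_j)>0$ for large $j$, again a contradiction.

Thus $\rho>0$ along the limiting orbit on $[0,\bar\tau]$. The downward crossing of the threshold is unique and transversal. Dependence of flows on the vector field and the implicit function theorem give $\phi_j\to\phi$ in $C^3([0,\bar\tau+d])$ for some $d>0$. By Rolle's theorem, zeros of $\phi_j'$ that merge produce a zero of $\phi'$ of at least their combined multiplicity. Hence $\phi'$ has at least three zeros counted with multiplicity. This contradicts Theorem 1. ∎

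### 6.2 Failure in $C^2$

**Theorem 4.** *Let the constants $\bar\beta,\bar\gamma$, the threshold $\varepsilon$ and the state $z^*$ be as in Theorem 2. Let $\mathcal C\subset[0,1]$ be nonempty and compact. For every sufficiently small $\ell>0$ there are $C^\infty$ rates satisfying Assumption 1 such that*
$$\mathcal T(z^*)=\ell\,\mathcal C,\qquad \|\beta-\bar\beta\|_{C^2}+\|\gamma-\bar\gamma\|_{C^2}=O(\ell).$$

*Proof.* *The desired objective.* Let $\bar\phi$ be the objective at $z^*$ for the constant rates. It extends smoothly to small negative times, and $\bar\phi(\tau)-\bar\phi(0)=O(\tau^3)$. The double zero of $\bar\phi'$ exhausts the count in Theorem 1, so $\bar\phi$ is strictly increasing on $[0,T^0]$.

Choose a smooth function $\psi\ge0$ on $\mathbb R$ whose zero set is $\mathcal C$. Choose $\vartheta\in C_c^\infty((-1,2))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[0,1]$. Put
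$$\Delta(\tau)=\vartheta(\tau/\ell)\bigl[\ell^3\psi(\tau/\ell)-\bar\phi(\tau)+\bar\phi(0)\bigr].$$
Then $\|\Delta\|_{C^2}=O(\ell)$. On $[0,T^0]$ the function
$$\bar\phi+\Delta-\bar\phi(0)=\vartheta(\tau/\ell)\,\ell^3\psi(\tau/\ell)+\bigl(1-\vartheta(\tau/\ell)\bigr)\bigl(\bar\phi-\bar\phi(0)\bigr)$$
is nonnegative and vanishes exactly on $\ell\,\mathcal C$. It remains to realize $\bar\phi+\Delta$ as an objective.

*The rates.* At $z^*$ the two constant rate vector fields are independent, because they differ by $(S,0)$ and $\dot I\ne0$. For small $d>0$, the map
$$X(\tau,t)=\Phi^1_t(\Phi^0_\tau(z^*))$$
is therefore a diffeomorphism from $(-d,d)^2$ onto an open set $N\subset\Omega\cap\{I>\varepsilon,\ r>1\}$. Fix $k\in C_c^\infty((0,d))$ with $\int k=1$, and let $4\ell<d$. Define $m=1$ outside $N$ and
$$m(X(\tau,t))=1+\Delta(\tau)k(t).$$
Keep the constant rates outside $N$, and define the rates on $N$ by
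$$1+\beta I=\frac{1+\bar\beta I}m,\qquad \beta S-\gamma=\frac{\bar\beta S-\bar\gamma}m .$$
These rates are smooth and within $O(\ell)$ of the constants in $C^2$. They satisfy Assumption 1 for small $\ell$.

*The new objective.* The quantity $H_0$ decreases strictly along $\Phi^1$ in $\{r>1\}$. Hence $H_0<H_0(z^*)$ on the support of $m-1$, and the uncontrolled trajectory from $z^*$ is unchanged. The vector field for $u\equiv1$ is divided by $m$. Its orbits are unchanged, and the new travel time is the integral of $m$ with respect to the old time.

Consider the vaccinated orbit from $\Phi^0_\tau(z^*)$. If it starts in $\{r\le1\}$, it misses $N$. Otherwise it lies on $\{H_1=h(\tau)\}$, and $h$ is strictly increasing on the ascending arc. It therefore misses $N$ if $\tau\ge d$. If $0\le\tau<d$, it meets the support of $m-1$ only at points $X(\tau,t)$ with $0<t<d$, and it visits each once because $S$ decreases. In all cases the travel time changes by $\Delta(\tau)$. Thus $\phi=\bar\phi+\Delta$. ∎

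*Remark 3.* The set $\mathcal C$ may be a finite set of any size, a Cantor set or an interval. In the last case the eradication time is constant and minimal over a whole window of starting dates. Each of these optimal controls still has at most one switch.

## 7 Conclusion

For constant rates, the minimum eradication time problem has at most two optimal controls from any initial state, and this bound is attained. When there are two, one vaccinates immediately and the other starts at the only interior local minimum of $\phi$. At a fixed threshold, the bound persists under small $C^3$ perturbations of the rates. Near the constants of Theorem 2, it fails under arbitrarily small $C^2$ perturbations, although the single switch property is preserved.

The $C^3$ neighbourhood in Theorem 3 is obtained by compactness and is not explicit. We therefore do not assert the two zero property for the particular nonlinear parameter sets computed by Park et al. (2026). Theorem 4 shows that a proof for those sets must use more than their two sign conditions.

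## References

A. Ballesteros, A. Blasco, and I. Gutierrez-Sagredo. Hamiltonian structure of compartmental epidemiological models. *Physica D*, 413:132656, 2020. arXiv:2006.00564.

L. Bolzoni, E. Bonacini, C. Soresina, and M. Groppi. Time-optimal control strategies in SIR epidemic models. *Mathematical Biosciences*, 292:86–96, 2017. arXiv:1706.04447.

R. Hynd, D. Ikpe, and T. Pendleton. An eradication time problem for the SIR model. *Journal of Differential Equations*, 303:214–252, 2021. arXiv:2008.12744.

A. Nobe. Exact solutions to SIR epidemic models via integrable discretization. arXiv:2303.17198, 2023.

Y. Park, J. Jang, and Y. Kim. Time-optimal vaccination in state-dependent SIR models: a single switch criterion and numerical examples outside its regime. arXiv:2610.23095, 2026.

F. Rothe. The periods of the Volterra–Lotka system. *Journal für die reine und angewandte Mathematik*, 355:129–138, 1985.

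J. Smoller and A. Wasserman. Global bifurcation of steady-state solutions. *Journal of Differential Equations*, 39:269–290, 1981.
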